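# A short consistency proof for the Voronoi Depth, and the limits of its uniformity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of strong consistency for the Partially Observed Voronoi Depth of Cavazzutti et al. [2027]. The setting is theirs: continuous data missing completely at random, a weakly continuous univariate depth, and shrinking cells that contain measurements. The only probabilistic limit theorem required is the strong law for relative frequencies.

Their main theorem needs a correction. We show that, read literally, it is false, because it claims uniformity over all continuous functions although the function being ranked is measured at finitely many points. We prove uniformity over all functions, and all observation sets of measure bounded below, when the sample and population depths are evaluated at the same argument. The literal conclusion then holds on a class precisely when a discretization bias vanishes on it. In particular, it holds for each fixed continuous function and compact set measured throughout its cells.

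**Keywords:** data depth, discretely observed functional data, partial observability, strong consistency, Voronoi tessellation.

## 1 Introduction

In this note, we simplify the consistency theory of a depth for functional data on multidimensional supports. Such data are often recorded on grids that change from unit to unit and leave large regions unobserved. The Partially Observed Voronoi Depth (POVD) of Cavazzutti et al. [2027] averages the measurements of each unit within the cells of a tessellation, and then combines the univariate depths of these averages. Its population target is the Partially Observed Integrated Functional Depth (POIFD) of Elías et al. [2023].

Integrated depths originate with Fraiman and Muniz [2001], and their consistency was studied further by Cuevas and Fraiman [2009], Claeskens et al. [2014] and Nagy et al. [2016b]. Discrete measurements were treated by Nagy et al. [2016a], noisy and discontinuous functions by Nagy and Ferraty [2019], and irregular grids by Qu et al. [2022]. For partially observed curves, Wang [2024] considered uniformity over a Lipschitz class. Elías and Nagy [2025] established uniform consistency on an interval, for both continuous and discrete observation.

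Theorem 1 of Cavazzutti et al. [2027] states that, for each $G>0$, as the sample grows and the measurements become dense,

$$
\sup_{x\in\mathcal C(S),\ o\subset S,\ \lambda(o)\ge G}\big|\mathrm{POVD}(x,o)-\mathrm{POIFD}(x,o)\big|\longrightarrow0\quad\text{a.s.}\tag{1}
$$

Here $x$ is the function being ranked and $o$ is its observation set. Their argument treats the cell averages by a Monte Carlo limit and the integral mean value theorem, and then applies the Glivenko–Cantelli theorem. For the remaining steps it refers to the proof of Theorem 9 of Elías and Nagy [2025]. Their companion result for continuous observation also uses a Glivenko–Cantelli theorem for random sets, under a boundary condition. These two papers are the closest to ours. For the proofs of Elías and Nagy, we rely on the account given by Cavazzutti et al.

Our proof starts from the fact that an average lies between the smallest and the largest of its terms. Once a cell is inside a fixed ball, its empirical distribution is therefore controlled by two relative frequencies that involve neither the grid nor the tessellation. The strong law applies to these frequencies, and bounded convergence finishes the proof. This handles the two limits, in sample size and in grid density, at once. We need no reconstruction lemma, no prior result for continuously observed samples, no uniform law of large numbers and no boundary condition.

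The devices themselves are classical. Taking suprema and infima over shrinking balls goes back at least to Wald [1949]. Passing from pointwise to integrated depths by Fubini's theorem and dominated convergence is standard in this field [see, e.g., Cuevas and Fraiman, 2009, Nagy et al., 2016b, Elías and Nagy, 2025].

**We do not prove (1) as printed, because it is false.** The POVD replaces $(x,o)$ by a piecewise-constant version $(x_{\mathcal V},o_{\mathcal V})$, and this replacement is not uniformly accurate. We prove the statement with the full supremum in both of its natural corrected forms: with $(x,o)$ discretized in neither depth, and with $(x,o)$ discretized in both. We also characterize the classes on which (1) holds literally.

Section 2 fixes the notation. Section 3 contains the consistency theorem and its proof. Section 4 gives the counterexamples to (1), and Section 5 concludes.

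## 2 Framework and definitions

Let $S$ be a compact subset of a Euclidean space, with a finite Borel measure $\lambda$, such as volume or surface area. Integrals and the phrase "almost every $s$" refer to $\lambda$. Balls and interiors are relative to $S$.

### 2.1 *Integrated depth under partial observation*

Let $X$ be a random element of $\mathcal C(S)$, and let $O$ be a random compact subset of $S$, so that $\{O\cap B\ne\emptyset\}$ is an event for each open $B$. The pairs $(X_i,O_i)$, $i\ge1$, are independent copies of $(X,O)$. Write $P_s$ and $F_s$ for the law and the distribution function of $X(s)$, and put $Q(s)=\Pr(s\in O)$. Fix a continuous $\phi:[0,1]\to[0,1]$ and set $w=\phi\circ Q$. Let $D(u,R)\in[0,1]$ be the depth of $u\in\mathbb R$ with respect to a law $R$ on $\mathbb R$. We assume the following.

**H1:** $X$ and $O$ are independent, and $Q(s)>0$ and $w(s)>0$ for almost every $s$.

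**H2:** $D$ is jointly Borel, and is unchanged when $u$ and $R$ are translated by the same amount. For almost every $s$, we have $\sup_u|D(u,R_j)-D(u,P_s)|\to0$ whenever $R_j\to P_s$ weakly.

Both conditions are contained in the framework of Cavazzutti et al. [2027]. Positivity of $w$ is implicit in (1), since otherwise the POIFD would be $0/0$ on some compact set of positive measure. Condition H2 follows from their D1, D7 and C3, and C3 is their D6 restricted to the limits $P_s$.

A *pair* $(x,o)$ consists of a Borel set $o\subset S$ and a real Borel function $x$ defined at least on $o$. If $\lambda(o)>0$, its population depth is

$$
\mathrm{POIFD}(x,o)=\frac{\int_oD(x(s),P_s)\,w(s)\,\mathrm ds}{\int_ow(s)\,\mathrm ds}.\tag{2}
$$

The integrand is Borel because $s\mapsto P_s$ is weakly continuous. We measure the discrepancy between two pairs by

$$
\rho\big((x,o),(y,a)\big)=\int_S\Big(\mathbb I_{o\triangle a}+\mathbb I_{o\cap a}\min\{1,|x-y|\}\Big)\,\mathrm ds.\tag{3}
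$$

### 2.2 *Voronoi Depth*

Let $\mathcal V=\{E_1,\dots,E_K\}$ be a Borel partition of $S$ with seeds $\xi_k\in E_k$, and let $E(s)$ be the cell containing $s$. For a Voronoi tessellation, boundary points are assigned to an adjacent cell. If the tessellation is built on a triangulated approximation of $S$, we pull its cells back to $S$ by the nearest-point projection $\Pi$.

A *measured pair* is a pair $(x,o)$, with $x\in\mathcal C(S)$ and $o$ compact, together with finitely many measurement locations in $o$. Let $o_{\mathcal V}$ be the union of the cells that contain a location. For $s\in o_{\mathcal V}$, let $x_{\mathcal V}(s)$ be the average of $x$ over the locations in $E(s)$.

Each of $(X_1,O_1),\dots,(X_n,O_n)$ is measured at its own locations. Define

$$
\widehat Q(s)=\frac1n\#\{i\le n:s\in O_{i,\mathcal V}\},\qquad\widehat w=\phi\circ\widehat Q.
$$

Let $\widehat P_s$ be the empirical law of the values $X_{i,\mathcal V}(s)$ with $s\in O_{i,\mathcal V}$. If there are none, put $\widehat P_s=\delta_0$. Ratios $0/0$ below are set to $0$.

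**Definition 1** (Cavazzutti et al., 2027)**.** The Partially Observed Voronoi Depth of a measured pair is

$$
\mathrm{POVD}(x,o)=\frac{\sum_{E_k\subset o_{\mathcal V}}D(x_{\mathcal V}(\xi_k),\widehat P_{\xi_k})\,\widehat w(\xi_k)\,\lambda(E_k)}{\sum_{E_k\subset o_{\mathcal V}}\widehat w(\xi_k)\,\lambda(E_k)}.
$$

Write $\widehat{\mathrm{POIFD}}$ for (2) with $\widehat P_s$ and $\widehat w$ in place of $P_s$ and $w$. The functions in Definition 1 are constant on cells, so

$$
\mathrm{POVD}(x,o)=\widehat{\mathrm{POIFD}}(x_{\mathcal V},o_{\mathcal V}).\tag{4}
$$

## 3 Consistency of Voronoi Depth

A *design sequence* specifies, at each stage $j=1,2,\dots$, a sample size $n$, a partition $\mathcal V$ and the measurement locations of the first $n$ units. We usually suppress $j$. Let $h$ be the largest cell diameter, and let

$$
b(s)=\frac1n\#\{i\le n:s\in O_i\setminus O_{i,\mathcal V}\}
$$

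be the fraction of units that are observable at $s$ but have no measurement in $E(s)$. We call the sequence *admissible* if, as $j\to\infty$:

**W1:** $n\to\infty$ and $h\to0$.

**W2:** $b(s)\to0$ for almost every $s$.

Conditions V1–V4 of Cavazzutti et al. [2027], with $n\to\infty$, imply admissibility. Their V2 says that the largest cell radius $\nu$ tends to zero. Their V4 says that Voronoi representations of compact sets converge in Hausdorff distance. Applied to $S$, it gives $\sup_s\|s-\Pi s\|\to0$. Hence $h\le2\nu+2\sup_s\|s-\Pi s\|\to0$.

Their V3 says that the numbers of measurements per unit and cell diverge. We need much less: $b=0$ almost everywhere as soon as, for each $i\le n$, every cell meeting $O_i$ in positive measure contains one measurement of $X_i$. Remark 1 covers two other readings of V3.

We begin with the marginal distributions.

**Lemma 1.** *Assume H1. There is an event of probability one on which, for every admissible design sequence and almost every $s$,*

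$$
\widehat Q(s)\to Q(s)\qquad\text{and}\qquad\widehat P_s\to P_s\ \text{ weakly}.
$$

**Proof:** Fix a countable base of open balls of $S$. For $B$ in this base, $t\in\mathbb Q\cup\{\infty\}$ and $s\in S$, consider the events

$$
L=\Big\{s\in O,\ \sup_BX\le t\Big\},\qquad U=\Big\{O\cap B\ne\emptyset,\ \inf_BX\le t\Big\}.
$$

Let $f_n(L)$ and $f_n(U)$ be their relative frequencies among the first $n$ units. For each $s$, the strong law shows that these countably many frequencies almost surely converge to $\Pr(L)$ and $\Pr(U)$. They are jointly measurable in $s$ and the outcome, because $s\notin O$ exactly when some ball of the base contains $s$ and misses $O$. By Fubini's theorem, with probability one they all converge for almost every $s$. This is the required event, and it does not involve the design.

Fix an outcome in this event and an admissible design sequence. Fix also a point $s$ at which the frequencies converge, $b(s)\to0$ and $Q(s)>0$. Put

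$$
H(t)=\frac1n\#\{i\le n:s\in O_{i,\mathcal V},\ X_{i,\mathcal V}(s)\le t\}.
$$

If $s\in B$, then eventually $E(s)\subset B$, and from then on

$$
f_n(L)-b(s)\le H(t)\le f_n(U).\tag{5}
$$

Indeed, a unit satisfying $L$ either has no measurement in $E(s)$, and is counted by $b(s)$, or has cell average at most $t$. A unit counted by $H(t)$ has a measurement at most $t$ at some point of $O_i\cap B$.

Let $j\to\infty$ in (5), and then let $B$ decrease to $\{s\}$ along balls with diameters tending to zero. Since $X$ is continuous and $O$ is closed, the events $U$ decrease to $\{s\in O,\ X(s)\le t\}$. The events $L$ increase to an event containing $\{s\in O,\ X(s)<t\}$. By independence,

$$
Q(s)F_s(t-)\le\liminf_jH(t)\le\limsup_jH(t)\le Q(s)F_s(t).\tag{6}
$$

For $t=\infty$, this says that $\widehat Q(s)\to Q(s)>0$. The distribution function of $\widehat P_s$ is therefore eventually $\widehat F=H/\widehat Q(s)$. For rationals $t<u<t'$, monotonicity and (6) place all limit points of $\widehat F(u)$ in $[F_s(t-),F_s(t')]$. Thus $\widehat F(u)\to F_s(u)$ at every continuity point $u$ of $F_s$. □

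Integrating over the support now gives the main result.

**Theorem 1.** *Assume H1 and H2. With probability one, the following hold for every admissible design sequence and every $G>0$.*

1. *With the suprema taken over all pairs and all measured pairs, respectively,*

$$
\sup_{\lambda(o)\ge G}\big|\widehat{\mathrm{POIFD}}(x,o)-\mathrm{POIFD}(x,o)\big|\to0,\tag{7}
$$

$$
\sup_{\lambda(o_{\mathcal V})\ge G}\big|\mathrm{POVD}(x,o)-\mathrm{POIFD}(x_{\mathcal V},o_{\mathcal V})\big|\to0.\tag{8}
$$

2. *Let $\mathcal F_j$ be classes of measured pairs with $\lambda(o)\ge G$. If $\sup_{\mathcal F_j}\rho((x,o),(x_{\mathcal V},o_{\mathcal V}))\to0$, then*

$$
\sup_{\mathcal F_j}\big|\mathrm{POVD}(x,o)-\mathrm{POIFD}(x,o)\big|\to0.\tag{9}
$$

**Proof:** Work on the event of Lemma 1. By (4), statement (8) is a special case of (7). Suppose that (7) or (9) fails. Then, along a subsequence, there are $\varepsilon>0$ and pairs $(x_j,o_j)$, $(y_j,a_j)$ such that $\lambda(o_j)\ge G$, $\rho((x_j,o_j),(y_j,a_j))\to0$ and

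$$
\big|\widehat{\mathrm{POIFD}}(y_j,a_j)-\mathrm{POIFD}(x_j,o_j)\big|\ge\varepsilon.\tag{10}
$$

For (7) the two pairs coincide, and for (9) the second is the discretization of the first. Pass to a further subsequence along which the integrand in (3) tends to zero almost everywhere.

For almost every $s$, the following then holds. For large $j$, the point $s$ belongs to both of $o_j$ and $a_j$ or to neither. Put $c_j=x_j(s)-y_j(s)$ in the first case and $c_j=0$ in the second, so that $c_j\to0$. By Lemma 1, the translate $R_j$ of $\widehat P_s$ by $c_j$ converges weakly to $P_s$. In the first case, H2 gives

$$
\big|D(y_j(s),\widehat P_s)-D(x_j(s),P_s)\big|\le\sup_u|D(u,R_j)-D(u,P_s)|\to0.
$$

Moreover, $\widehat w(s)\to w(s)$ by Lemma 1 and the continuity of $\phi$.

Write the two depths in (10) as $\widehat N/\widehat W$ and $N/W$, as in (2). Regard all four integrals as integrals over $S$. Their integrands take values in $[0,1]$, so bounded convergence gives $\widehat N-N\to0$ and $\widehat W-W\to0$.

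By H1, there is $c>0$ with $\lambda\{w<c\}\le G/2$. Hence $W\ge cG/2$, and $\widehat W>0$ eventually. Since $0\le\widehat N\le\widehat W$,

$$
\left|\frac{\widehat N}{\widehat W}-\frac NW\right|\le\frac{|\widehat N-N|+|\widehat W-W|}{W}\to0,
$$

which contradicts (10). □

The next statement identifies when the conclusion of (1) is valid. For $r>0$, write $o^r=\{s\in S:\operatorname{dist}(s,o)\le r\}$.

**Corollary 1.** *Assume H1 and H2, and consider an admissible design sequence. Let $\mathcal F_j$ be classes of measured pairs with $\lambda(o)\ge G$ and $\lambda(o_{\mathcal V})\ge G$, where $G>0$. With probability one, the following hold.*

1. *The convergence (9) holds if and only if*
$$
\sup_{\mathcal F_j}\big|\mathrm{POIFD}(x_{\mathcal V},o_{\mathcal V})-\mathrm{POIFD}(x,o)\big|\to0.
$$

2. *Suppose that each pair has a measurement in every cell meeting $o$ in positive measure. Then (9) holds if $x$ ranges over a fixed equicontinuous family, and $o$ over a fixed family with $\sup_o\lambda(o^r\setminus o)\to0$ as $r\downarrow0$. This includes any single $x\in\mathcal C(S)$ and any single compact $o$ of positive measure.*

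**Proof:** Part 1 follows from (8) and the triangle inequality. In part 2, we have $\lambda(o\setminus o_{\mathcal V})=0$ and $o_{\mathcal V}\subset o^h$. Also, $x_{\mathcal V}(s)$ averages values of $x$ at points within distance $h$ of $s$. Therefore

$$
\rho\big((x,o),(x_{\mathcal V},o_{\mathcal V})\big)\le\lambda(o^h\setminus o)+\lambda(S)\sup_{\|s-z\|\le h}|x(s)-x(z)|,
$$

and part 2 of Theorem 1 applies. For a single compact $o$, the sets $o^r\setminus o$ decrease to the empty set. □

**Remark 1** (Other readings of V3)**.** Suppose V3 is required only for each fixed $n$, as the minimum number $m$ of measurements grows. Then Theorem 1 holds in the iterated limit used in the proof of Cavazzutti et al. [2027], first $m\to\infty$ and then $n\to\infty$. Otherwise, we could select $n_j\to\infty$ and large $m_j$ with $h\le1/j$, with $b=0$ almost everywhere, and with error bounded away from zero. This would be an admissible sequence contradicting the theorem.

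Suppose instead that V3 is required only for cells contained in $O_i$, and that their boundary condition A1 holds, so that $\Pr(s\in\operatorname{int}O)=Q(s)$. In the definition of $L$, replace $s\in O$ by $B\subset O$. Then (5) holds without $b(s)$, and the limit of $L$ contains $\{s\in\operatorname{int}O,\ X(s)<t\}$. So (6) and the rest of the proof are unchanged.

## 4 Failure of unrestricted uniformity

Let $S=O=[0,1]$ with Lebesgue measure, let $\phi$ be the identity, and let $X(s)=Z$ for all $s$, where $Z$ is standard normal. For a law $R$ with distribution function $F$, take either the halfspace or the simplicial depth:

$$
D(u,R)=\min\{F(u),1-F(u-)\}\quad\text{or}\quad D(u,R)=1-F(u-)^2-(1-F(u))^2.
$$

Conditions H1 and H2 hold, because weak convergence to a continuous distribution function is uniform. For both depths, $g(u)=D(u,P_s)$ decreases strictly on $[0,\infty)$, from $g(0)=1/2$ to $0$.

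Let $T\subset S$ be finite and nonempty, and measure each pair $(x,o)$ on $T\cap o$. For example, $j$ equal cells with $j$ equally spaced locations in each give a design of the kind described by V1–V4.

**Proposition 1.** *In this model there is $\kappa>0$ such that, for every sample, partition and set $T$,*

$$
\sup_{x\in\mathcal C(S)}\big|\mathrm{POVD}(x,S)-\mathrm{POIFD}(x,S)\big|\ge\frac14,
$$

*and, for the fixed function $x(s)=s$,*

$$
\sup_{\lambda(o)\ge1/2}\big|\mathrm{POVD}(x,o)-\mathrm{POIFD}(x,o)\big|\ge\frac\kappa2.
$$

**Proof:** The functions $x_M(s)=M\operatorname{dist}(s,T)$, $M\ge0$, all vanish on $T$, so they have the same POVD. However, $\mathrm{POIFD}(x_0,S)=1/2$, while $\mathrm{POIFD}(x_M,S)\to0$ as $M\to\infty$ by bounded convergence. This gives the first bound.

For the second, let $o_r=[0,1/2]\cup T^r$, a finite union of closed intervals. Since $T\subset o_r$, we have $\mathrm{POVD}(x,o_r)=\mathrm{POVD}(x,S)$. As $r\downarrow0$,

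$$
\mathrm{POIFD}(x,o_r)-\mathrm{POIFD}(x,S)\to\kappa:=2\int_0^{1/2}g(s)\,\mathrm ds-\int_0^1g(s)\,\mathrm ds>0.
$$

The triangle inequality gives the claim. □

Thus (1) fails through the supremum over $x$ and, separately, through the supremum over $o$.

**Remark 2.** The supplement of Cavazzutti et al. [2027] lists weak continuity, D6, without restricting the limit law. Insisting on that form would make (1) vacuous, since no depth then satisfies all the listed axioms. Affine invariance (D1) and vanishing at infinity (D4) force $D(u,\delta_0)=0$ for $u\ne0$. Nontriviality (D7) then forces $D(0,\delta_0)>0$. But $D(0,\delta_{1/j})=D(-1/j,\delta_0)=0$, although $\delta_{1/j}\to\delta_0$ weakly. This is why we impose weak continuity only at the marginals, as in their C3.

## 5 Conclusion and future developments

Under H1, H2 and an admissible design, consistency of the Voronoi Depth reduces to inequality (5) and bounded convergence. The shape of the cells plays no role, one measurement per observed cell suffices, and no relation between sample size and cell diameter is needed. Since the event of probability one does not involve the design, the partitions and locations may even depend on the data. The only obstacle to (1) is the discretization of the pair being ranked.

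Inequality (5) uses exact measurements. With noise, a cell average need not lie within the range of the function on that cell, and a diverging number of measurements per cell would become relevant. A similarly short treatment of that case would be of interest.

## References

M. Cavazzutti, A. Palummo, E. Arnone, Y. Sun, M. G. Genton, and L. M. Sangalli. Voronoi Depth for functional data over non-convex multidimensional supports. *Journal of Multivariate Analysis*, 217:105727, 2027. Statements and numbering are quoted from MOX-Report 83/2026.

G. Claeskens, M. Hubert, L. Slaets, and K. Vakili. Multivariate functional halfspace depth. *Journal of the American Statistical Association*, 109(505):411–423, 2014.

A. Cuevas and R. Fraiman. On depth measures and dual statistics. A methodology for dealing with general data. *Journal of Multivariate Analysis*, 100(4):753–766, 2009.

A. Elías and S. Nagy. Statistical properties of partially observed integrated functional depths. *TEST*, 34:125–150, 2025.

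A. Elías, R. Jiménez, A. M. Paganoni, and L. M. Sangalli. Integrated depths for partially observed functional data. *Journal of Computational and Graphical Statistics*, 32(2):341–352, 2023.

R. Fraiman and G. Muniz. Trimmed means for functional data. *TEST*, 10(2):419–440, 2001.

S. Nagy and F. Ferraty. Data depth for measurable noisy random functions. *Journal of Multivariate Analysis*, 170:95–114, 2019.

S. Nagy, I. Gijbels, and D. Hlubinka. Weak convergence of discretely observed functional data with applications. *Journal of Multivariate Analysis*, 146:46–62, 2016a.

S. Nagy, I. Gijbels, M. Omelka, and D. Hlubinka. Integrated depth for functional data: statistical properties and consistency. *ESAIM: Probability and Statistics*, 20:95–130, 2016b.

Z. Qu, W. Dai, and M. G. Genton. Global depths for irregularly observed multivariate functional data. arXiv:2211.15125, 2022.

A. Wald. Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics*, 20(4):595–601, 1949.

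Y. Wang. Trimmed mean for partially observed functional data. arXiv:2408.13062, 2024.
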